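# POINTS OF POSITIVE SECOND-ORDER DERIVATIVE OF STRICTLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Pastor (Rocky Mountain J. Math. **39** (2009)) showed that the upper (Dini) second-order derivative of a continuous strictly convex function in any fixed direction is positive on a dense set. We ask whether one point can serve for all directions, and we prove that, among separable Banach spaces, this is always possible exactly in the quasi-reflexive ones.

In a separable quasi-reflexive space such points are dense, and they form a residual set if the function is of class $C^2$. Every other separable Banach space carries a strictly convex $C^\infty$ function whose Hessian has an infinite-dimensional kernel at every point.

*AMS Mathematics subject classification.* 46B10, 46G05, 49J52, 52A41.

*Keywords and phrases.* Strict convexity, generalized second-order derivative, quasi-reflexive space.

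## 1. Introduction and preliminaries

The second derivative of a strictly convex function can vanish, but not along a whole segment. Pastor [15] turned this observation into a characterization which needs no smoothness.

Throughout, $X$ is a real Banach space with unit sphere $S_X$, and $\Omega\subset X$ is nonempty, open and convex. For a locally Lipschitz function $f:\Omega\to\mathbf R$ with Clarke generalized gradient $\partial_cf$, put
$$f'^U(x;h,h)=\limsup_{t\to0}\ \sup\Big\{\frac{\langle q-p,h\rangle}{t}:\ q\in\partial_cf(x+th),\ p\in\partial_cf(x)\Big\}.$$
With $t\downarrow0$ in place of $t\to0$ we get $f'^U_+(x;h,h)\le f'^U(x;h,h)$. If moreover $\limsup\sup$ is replaced by $\liminf\inf$, we get $f'^l_+(x;h,h)$. For a $C^2$ function (always in the Fréchet sense), all three equal the value $f''(x;h,h)$ of the Hessian.

**Theorem 1.1** [15, Theorem 4.2]. *A locally Lipschitz function $f:\Omega\to\mathbf R$ is strictly convex precisely when the following holds for each $h\in S_X$: $f'^l_+(\cdot\,;h,h)\ge0$ on $\Omega$, and every nondegenerate segment in $\Omega$ parallel to $h$ contains a point $z$ with $f'^U(z;h,h)>0$.*

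Here $z$ depends on $h$, whereas second-order sufficient optimality conditions require positivity in all directions at the same point. So we ask:

*Must a continuous strictly convex function have a point $z$ such that $f'^U(z;h,h)>0$ for all $h\in S_X$?*

Recall that $X$ is *quasi-reflexive* if $\dim X^{**}/X<\infty$ [5]. Reflexive spaces and the James space are quasi-reflexive, while $c_0$, $\ell_1$ and $C[0,1]$ are not. Our main result is the following.

**Theorem 1.2.** *For a separable Banach space $X$, the following are equivalent.*

(i) *$X$ is quasi-reflexive.*

(ii) *For every $\Omega$ and every continuous strictly convex $f:\Omega\to\mathbf R$, the set $\{z: f'^U_+(z;h,h)>0\text{ for all }h\in S_X\}$ is dense in $\Omega$.*

(iii) *For every $\Omega$ and every strictly convex $C^2$ function $f:\Omega\to\mathbf R$, the set $\{z: f''(z;h,h)>0\text{ for all }h\in S_X\}$ is residual in $\Omega$.*

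(iv) *Every strictly convex $C^\infty$ function $f:X\to\mathbf R$ has a point $z$ with $f''(z;h,h)>0$ for all $h\in S_X$.*

In finite dimensions, (ii) follows by a familiar argument: the range of $\partial f$ is open, and Alexandrov's theorem applies there to the conjugate function. This breaks down already in $\ell_2$, where the domain of the conjugate can have empty interior [2, Example 1.3]. Further second-order tests for strict convexity in $\mathbf R^n$ can be found in [2, 18].

In infinite dimensions, the existence of second derivatives of convex functions was studied by Kato [11] and by Borwein and Noll [3]. Recently Wang [19] proved that the separable spaces on which all continuous convex functions have second-order Gâteaux expansions on a dense set are those of martingale type 2. These existence results do not give positivity, and Theorem 1.2 shows that positivity depends on a different property of the space. To our knowledge, (ii) is new even for $\ell_2$.

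The closest predecessors of our negative result belong to linear theory. Davis and Lindenstrauss [7] proved that the dual of every space which is not quasi-reflexive has a total nonnorming subspace; see also [6] and the survey [14]. Morris [13] constructed, on each separable space containing $c_0$, a strictly convex norm whose unit sphere contains no extreme point of the bidual ball. A similar loss of strict convexity in the bidual underlies Theorem 1.2.

Section 2 develops a tool valid in every Banach space. Section 3 proves that (i) implies (ii) and (iii), and Section 4 completes the proof. Section 5 discusses the assumptions.

We use the following standard facts [16]. A continuous convex function on $\Omega$ is locally Lipschitz. Its subdifferential $\partial f$ has nonempty values and coincides with $\partial_cf$, and it is strictly monotone if $f$ is strictly convex. We denote the closed unit ball of $X^*$ by $B_{X^*}$ and put $B(e,\rho)=e+\rho B_{X^*}$. We also need two classical results.

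**Proposition 1.1** (minimax theorem [9]). *Let $D$ be a nonempty convex set and $B\subset X^*$ a nonempty weak\* compact convex set. If $\Phi:D\times B\to\mathbf R$ is concave in the first variable, and affine and weak\* continuous in the second, then $\sup_D\min_B\Phi=\min_B\sup_D\Phi$.*

**Proposition 1.2** (Helly's lemma, see [12]). *Let $E$ be a Banach space, $F\in E^{**}$ and $r>\|F\|$. For every finite subset of $E^*$, some vector of $E$ of norm at most $r$ agrees with $F$ on that subset.*

## 2. Approximate subgradients

In this section $X$ is arbitrary and $f:\Omega\to\mathbf R$ is continuous and convex. We fix a closed ball $D\subset\Omega$ of diameter at most $1$ on which $f$ is Lipschitz. For $x\in D$ and $q\in X^*$, put
$$\delta(x,q)=\sup_{y\in D}\big(\langle q,y-x\rangle-f(y)+f(x)\big)\ge0 .$$
This function is convex and $1$-Lipschitz in $q$. It is jointly continuous, since
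$$\delta(x',q)=\delta(x,q)+f(x')-f(x)-\langle q,x'-x\rangle .\tag{1}$$
For $x\in\operatorname{int}D$, we have $\delta(x,q)=0$ if and only if $q\in\partial f(x)$.

We will detect quadratic growth at scale $s$ by families of functionals which spread over distances of order $s$ while $\delta(x,\cdot)$ remains of order $s^2$. The following notions record the directions in which they spread.

A *type* of length $n\ge1$ is a tuple $A=(A_1,\dots,A_n)$ of nonempty weak\* compact convex subsets of $X^*$. Inclusions between types are meant componentwise, and $|A|=\sup\{\|v\|:v\in\bigcup_kA_k\}$. For $0\le\theta<1$ and $\gamma\ge0$, let $A[\theta,\gamma]$ be the type with components
$$\{\lambda v+w:\ 1-\theta\le\lambda\le1,\ v\in A_k,\ \|w\|\le\gamma\}.$$
Then $|A[\theta,\gamma]|\le|A|+\gamma$, and $A[\theta,\gamma][\theta',\gamma']\subset A[\theta+\theta',\gamma+\gamma']$ if $\theta+\theta'<1$. We write $A\Subset W$ if $A[0,\mu]\subset W$ for some $\mu>0$. In this case $A[\theta,\gamma]\Subset W$ for all small $\theta,\gamma$.

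A $C^1$ mapping $P:\mathbf R^n\to X^*$ *has type $A$* if $\partial_kP(\xi)\in A_k$ for all $\xi$ and $k$. Such a mapping is Lipschitz with constant $\sqrt n\,|A|$. Let $Z=(Z_1,\dots,Z_n)$ be a standard Gaussian vector, and let
$$H_\tau\phi(\xi)=\mathbf E\,\phi(\xi+\sqrt\tau Z),\qquad\tau\ge0,$$
be the heat semigroup. Vector-valued expectations are Bochner integrals. If $P$ has type $A$, then so does $H_\tau P$.

**Definition 2.1.** A mapping $P$ of type $A$ is a *sheet of size $s>0$ at $x\in D$* if
$$\mathbf E\,\delta(x,P(sZ))\le s^2 .$$
Its *center* is $\bar P=\mathbf EP(sZ)$.

For a type $W$, let $J(W)$ be the set of all $(x,p)\in D\times X^*$ with the following property: there are a type $A\Subset W$ and sheets $P_i$ of type $A$ and sizes $s_i\to0$ at points $x_i$, such that $(x_i,\bar P_i)\to(x,p)$ in norm.

These sets have three elementary properties.

**(J1)** If $(x,p)\in J(W)$, then $\delta(x,p)=0$. Conversely, $\delta(x,p)=0$ implies $(x,p)\in J(B_{X^*})$.

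**(J2)** If $V$ has length $n$, $W$ has length at least $n$, and $W_k\subset V_k$ for $k\le n$, then $J(W)\subset J(V)$.

**(J3)** Each point of $J(W)$ lies in $J(V)$ for some $V\Subset W$. Moreover, $\overline{J(V)}\subset J(W)$ whenever $V\Subset W$.

For (J1), use Jensen's inequality in one direction and constant sheets in the other. For (J2), replace a sheet $P$ of size $s$ by $\xi\mapsto\mathbf EP(\xi,sZ')$, where $Z'$ is standard Gaussian in the extra variables, and apply Jensen's inequality. For the first part of (J3), take $V=A[0,\mu/2]$, where $A[0,\mu]\subset W$. The second part follows by a diagonal choice of sheets of type $V$.

**Lemma 2.1.** *Let $P$ have type $A$, let $\mathbf E\,\delta(x,P(sZ))\le2s^2$, and put $\bar P=\mathbf EP(sZ)$. Let $h\in X$ and $c>0$, and suppose that, for some $k$, $\langle v,h\rangle\ge c$ for all $v\in A_k$. Then, whenever $x+th\in D$,*
$$f(x+th)-f(x)-t\langle\bar P,h\rangle\ge\tfrac34cs|t|-4s^2 .$$

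*Proof.* Put $q_\pm=\mathbf E[P(sZ)\mid\pm Z_k>0]$. Then $q_++q_-=2\bar P$, and $\delta(x,q_\pm)\le4s^2$ by Jensen's inequality. Reflection in the $k$th coordinate gives
$$\langle q_+-q_-,h\rangle\ge2cs\,\mathbf E|Z_k|\ge\tfrac32cs .$$
Thus $\pm\langle q_\pm-\bar P,h\rangle\ge\frac34cs$. Now use $f(x+th)-f(x)\ge t\langle q_\pm,h\rangle-\delta(x,q_\pm)$, choosing the sign of $t$. □

The next lemma is the main step. It reduces the size of a sheet and changes its type only slightly. The proof combines the penalization idea of Brøndsted and Rockafellar [4] with the maximum principle argument for the heat equation.

**Lemma 2.2.** *Let $P$ be a sheet of size $s$ at $x$, of a type $A$ of length $n$. Let $0<\theta\le1/5$, $\gamma>0$ and $0<\sigma_0\le\theta s$. Then there are $x'\in D$ and $m\in X^*$ with*
$$\|x'-x\|\le\frac{2s^2}{\gamma\theta\sigma_0},\qquad\|m-\bar P\|\le\frac{2n|A|s}{\theta},$$
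*such that for every $\sigma\in[\sigma_0,\theta s]$ there is a sheet $P'$ of type $A[3\theta,\gamma]$ and size $\sigma$ at $x'$ with $\|\bar P'-m\|\le\gamma\sigma_0$.*

*Proof.* Put $\Lambda=\gamma\theta\sigma_0$, $\varepsilon=\theta\sigma_0^2/2$, and
$$g(q,y)=\langle q,y-x\rangle-f(y)+f(x)-\Lambda\|y-x\|,\qquad G(q)=\sup_{y\in D}g(q,y).$$
The function $G$ is $1$-Lipschitz, and Proposition 1.1 gives
$$G(q)=\min_{\|b\|\le\Lambda}\delta(x,q+b).\tag{2}$$

1\. We choose $x'$ and $m$. Let $\phi(\xi)=\delta(x,P(\xi))+\theta|\xi|^2/n$. On $[0,s^2]\times\mathbf R^n\times D$, define
$$\Psi(\tau,\xi,y)=g(H_\tau P(\xi),y)+(1+3\theta)\tau-H_\tau\phi(\xi).$$
By Jensen's inequality, $H_\tau\phi(\xi)\ge\delta(x,H_\tau P(\xi))+\theta|\xi|^2/n$. Hence
$$\Psi(\tau,\xi,y)\le2\tau-\Lambda\|y-x\|-\theta|\xi|^2/n.\tag{3}$$
On the other hand, $H_{s^2}\phi(0)\le(1+\theta)s^2$, so $\Psi(s^2,0,x)\ge2\theta s^2$. We can therefore fix $(\tau,\xi,x')$ with
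$$\Psi(\tau,\xi,x')\ge\max\{2\theta s^2,\ \sup\Psi-\varepsilon\}.$$
By (3),
$$\tau\ge\theta s^2,\qquad\|x'-x\|\le2s^2/\Lambda,\qquad|\xi|^2\le2ns^2/\theta .$$
Put $m=H_\tau P(\xi)$. Then $\|m-\bar P\|\le\sqrt n|A|\,(|\xi|+s\sqrt n)\le2n|A|s/\theta$.

2\. Let $\sigma\in[\sigma_0,\theta s]$ and $r=\sigma^2/(1+5\theta)$. Then $\sigma_0^2/2\le r\le\tau$, and in particular $\varepsilon\le\theta r$. The mapping $Q(\zeta)=H_{\tau-r}P(\xi+\zeta)$ has type $A$, and $\mathbf EQ(\sqrt rZ)=m$.

For each $\zeta$ we have $\sup_y\Psi(\tau-r,\xi+\zeta,y)\le\Psi(\tau,\xi,x')+\varepsilon$, that is,
$$G(Q(\zeta))-H_{\tau-r}\phi(\xi+\zeta)\le g(m,x')+(1+3\theta)r-H_\tau\phi(\xi)+\varepsilon .$$
Set $\zeta=\sqrt rZ$ and take expectations. The terms containing $\phi$ cancel, and we obtain
$$\mathbf E\,G(Q(\sqrt rZ))\le g(m,x')+(1+3\theta)r+\varepsilon.\tag{4}$$

Since $Q$, $G$ and $\delta(x,\cdot)$ are Lipschitz, (2) provides a mapping $b:\mathbf R^n\to\Lambda B_{X^*}$, constant on the cubes of a sufficiently fine grid, such that
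$$\delta(x,Q(\zeta)+b(\zeta))\le G(Q(\zeta))+\varepsilon\quad\text{for all }\zeta .$$
By (1) and (4),
$$\begin{aligned}\mathbf E\,\delta\big(x',(Q+b)(\sqrt rZ)\big)&\le g(m,x')+(1+3\theta)r+2\varepsilon\\&\quad+f(x')-f(x)-\langle m,x'-x\rangle+\Lambda\|x'-x\|\\&=(1+3\theta)r+2\varepsilon\le\sigma^2 .\end{aligned}\tag{5}$$

3\. It remains to smooth $Q+b$. The mapping $H_{\theta r}b$ is of class $C^1$, and
$$\|\partial_kH_{\theta r}b(\zeta)\|=\frac{\|\mathbf E[Z_k\,b(\zeta+\sqrt{\theta r}Z)]\|}{\sqrt{\theta r}}\le\frac{\Lambda}{\sqrt{\theta r}}\le\gamma\sqrt{2\theta}\le\gamma .$$
Put $\lambda=\sqrt{(1-\theta)/(1+5\theta)}\in[1-3\theta,1]$ and
$$P'(\zeta)=H_{\theta r}(Q+b)(\lambda\zeta).$$
This mapping has type $A[3\theta,\gamma]$. Since $\lambda^2\sigma^2+\theta r=r$, Jensen's inequality and (5) show that $P'$ is a sheet of size $\sigma$ at $x'$. Its center is $m+\mathbf Eb(\sqrt rZ)$, which lies within $\Lambda\le\gamma\sigma_0$ of $m$. □

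Iterating, we pass from a single sheet to a point of $J(W)$.

**Lemma 2.3.** *For $n\ge1$ and $0<\theta\le1/5$, there is a constant $K=K(n,\theta)$ with the following property. Let $P$ be a sheet of size $s$ at $x$, of a type $A$ of length $n$. If $\gamma>0$ and $A[\theta,\gamma]\Subset W$, then some $(z,p)\in J(W)$ satisfies*
$$\|z-x\|\le Ks/\gamma,\qquad\|p-\bar P\|\le K(|A|+\gamma)s .$$

*Proof.* Start from $(P_0,x_0,s_0)=(P,x,s)$. For $j\ge1$, put
$$\theta_j=2^{-j}\theta/3,\qquad\gamma_j=2^{-j}\gamma,\qquad s_j=\theta_js_{j-1},$$
and apply Lemma 2.2 to $P_{j-1}$ with the parameters $\theta_j,\gamma_j$ and $\sigma=\sigma_0=s_j$. We obtain a sheet $P_j$ of size $s_j$ at a point $x_j$, of type
$$A[3(\theta_1+\dots+\theta_j),\gamma_1+\dots+\gamma_j]\subset A[\theta,\gamma].$$
Moreover,
$$\|x_j-x_{j-1}\|\le\frac{2s_{j-1}}{\gamma_j\theta_j^2},\qquad\|\bar P_j-\bar P_{j-1}\|\le\frac{3n(|A|+\gamma)s_{j-1}}{\theta_j}.$$
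Since $s_j\le2^{-j(j+1)/2}s$, the right-hand sides have sums at most $Ks/\gamma$ and $K(|A|+\gamma)s$, with $K$ depending only on $n$ and $\theta$. Take $(z,p)=\lim(x_j,\bar P_j)$. □

The sheets in Definition 2.1 sit at points near $x$. For Dini derivatives we need estimates at the point itself.

**Lemma 2.4.** *Let an open set $\mathcal U\subset X\times X^*$ meet $J(W)$, and let $\varepsilon>0$. Then there are $(z,p)\in\mathcal U\cap J(W)$, $\sigma\in(0,\varepsilon)$ and a mapping $P$ of type $W$ such that*
$$\mathbf E\,\delta(z,P(\sigma Z))<2\sigma^2,\qquad\|\mathbf EP(\sigma Z)-p\|<\varepsilon\sigma.\tag{6}$$

*Proof.* Take $(x,q)\in\mathcal U\cap J(W)$, with $A,P_i,s_i,x_i$ as in Definition 2.1. Fix $0<\theta\le1/5$ and $\gamma>0$ such that $A[4\theta,2\gamma]\Subset W$. The constants implied below do not depend on $i$.

For large $i$, apply Lemma 2.2 to $P_i$ with $\sigma_0=s_i^{3/2}$. We get a point $x_i'$ with $\|x_i'-x_i\|=O(s_i^{1/2})$, and two sheets of type $A[3\theta,\gamma]$ at this point: $P_i'$ of size $\sigma_i=\theta s_i$ and $P_i''$ of size $s_i^{3/2}$. Their centers are within $O(s_i)$ of $\bar P_i$ and within $O(s_i^{3/2})$ of each other.

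Lemma 2.3, applied to $P_i''$, gives $(z_i,p_i)\in J(W)$ with
$$\|z_i-x_i'\|=O(s_i^{3/2}),\qquad\|p_i-\bar P_i'\|=O(s_i^{3/2}).$$
In particular, $(z_i,p_i)\to(x,q)$. By (J1), $f(z_i)-f(x_i')\le\langle p_i,z_i-x_i'\rangle$. Thus (1) yields
$$\mathbf E\,\delta(z_i,P_i'(\sigma_iZ))\le\sigma_i^2+\langle p_i-\bar P_i',z_i-x_i'\rangle=\sigma_i^2+O(s_i^3).$$
For large $i$, the objects $(z_i,p_i)$, $\sigma_i$ and $P_i'$ have the required properties. □

Note that, for fixed $P$ and $\sigma$, condition (6) is open in $(z,p)$, by (1).

## 3. Quasi-reflexive spaces

We keep the notation of Section 2. For $x\in D$, let $Y(x)$ be the set of all $e\in X^*$ such that for every $\eta>0$ there are $q\in X^*$ and $\tau>0$ with
$$\mathbf E\,\delta(x,q+\tau Z_1e)<\eta\tau.\tag{7}$$
This is only a first-order condition. Nevertheless, it allows us to add a component to a type while keeping the old ones. We write $(W,C)$ for the type $W$ with the set $C$ appended.

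**Lemma 3.1.** *Let $(x,p)\in J(W)$, $e\in Y(x)$ and $\rho>0$. For every neighborhood $\mathcal U$ of $(x,p)$, there is a $\kappa>0$ such that $\mathcal U$ meets $J(W,\kappa B(e,\rho))$.*

*Proof.* Let $W$ have length $n$, and take $A,P_i,s_i,x_i$ as in Definition 2.1. Fix $0<\theta\le1/5$ with
$$A[3\theta,\theta]\Subset W,\qquad3\theta\|e\|+\theta<\rho,$$
and put $K=K(n+1,\theta)$. Given $\eta>0$, choose $q$ and $\tau$ satisfying (7). Define
$$\kappa_i=\frac{\theta s_i}{\eta},\qquad\beta_i=\frac{\theta s_i^2}{\eta\tau},\qquad Q_i(\xi,\zeta)=(1-\beta_i)P_i(\xi)+\beta_iq+\kappa_i\zeta e,$$
where $(\xi,\zeta)\in\mathbf R^n\times\mathbf R$. For large $i$ we have $\beta_i\le\theta$ and $\kappa_i\le1$, and (7) holds with $x_i$ in place of $x$, by (1).

Let $Z'$ be a standard Gaussian variable independent of $Z$. Since
$$Q_i(s_iZ,s_iZ')=(1-\beta_i)P_i(s_iZ)+\beta_i(q+\tau Z'e),$$
convexity gives $\mathbf E\,\delta(x_i,Q_i(s_iZ,s_iZ'))\le(1+\theta)s_i^2$. Thus $Q_i(\cdot/\sqrt{1+\theta})$ is a sheet of size $\sqrt{1+\theta}\,s_i\le2s_i$ at $x_i$. It has type $(A,\{\kappa_ie\})[2\theta,0]$, and its center tends to $p$.

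By the choice of $\theta$,
$$(A,\{\kappa_ie\})[3\theta,\theta\kappa_i]\Subset(W,\kappa_iB(e,\rho)).$$
Hence Lemma 2.3 with $\gamma=\theta\kappa_i$ gives $(z_i,p_i)\in J(W,\kappa_iB(e,\rho))$ such that $p_i\to p$ and
$$\|z_i-x_i\|\le\frac{2Ks_i}{\theta\kappa_i}=\frac{2K\eta}{\theta^2}.$$
As $K$ and $\theta$ do not depend on $\eta$, it suffices to take first $\eta$ small and then $i$ large. □

Strict convexity and quasi-reflexivity enter only through the next lemma. The set $S$ in its proof describes the directions in $X^{**}$ along which $f$ is flat on both sides of $x$.

**Lemma 3.2.** *Let $X$ be quasi-reflexive, $f$ strictly convex and $x\in\operatorname{int}D$. For every $h\in X\setminus\{0\}$ there is an $e\in Y(x)$ with $\langle e,h\rangle=1$.*

*Proof.* Fix $p\in\partial f(x)$. For $e\in X^*$, put
$$\psi(e)=\lim_{\tau\downarrow0}\frac{\delta(x,p+\tau e)}{\tau},\qquad\nu(e)=\inf_{q\in X^*}\big(\psi(q+e)+\psi(q-e)\big).$$
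The function $\psi$ is sublinear, and $0\le\psi(e)\le\delta(x,p+e)\le\|e\|$. So $\nu$ is a seminorm, and the choice $q=e$ shows that $\nu\le2\psi$. The set
$$S=\{k\in X^{**}:\ \langle k,e\rangle\le\nu(e)\text{ for all }e\in X^*\}$$
is convex and symmetric. By the Hahn–Banach theorem, $\nu(e)=\max_{k\in S}\langle k,e\rangle$.

We claim that $S\cap X=\{0\}$. Suppose that $0\ne k\in S\cap X$. Take $0<t<1/2$ with $x+tk\in\operatorname{int}D$, and $p'\in\partial f(x+tk)$. By (1),
$$\delta(x,p')=f(x)-f(x+tk)+t\langle p',k\rangle\le t\langle p'-p,k\rangle .$$
Together with strict monotonicity, this gives the contradiction
$$0<\langle p'-p,k\rangle\le\nu(p'-p)\le2\delta(x,p')\le2t\langle p'-p,k\rangle .$$

Consequently $\operatorname{span}S=\bigcup_{j\ge1}jS$ meets $X$ only at $0$. Since $X$ is quasi-reflexive, this span is finite-dimensional, hence weak\* closed. It does not contain $h$, so some $e\in X^*$ vanishes on $S$ and satisfies $\langle e,h\rangle=1$. Then $\nu(e)=0$.

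For $L\ge1$, choose $q$ with $\psi(q\pm e)\le L^{-2}$. By sublinearity, $\psi(Lq+\zeta e)\le1/L$ for $|\zeta|\le L$, and therefore
$$\psi(Lq+\zeta e)\le1/L+\|e\|\max\{|\zeta|-L,0\},\qquad\zeta\in\mathbf R .$$
Given $\eta>0$, we thus have $\mathbf E\psi(Lq+Z_1e)<\eta$ if $L$ is large. By dominated convergence, $\mathbf E\,\delta(x,p+\tau Lq+\tau Z_1e)<\eta\tau$ for small $\tau>0$. Hence $e\in Y(x)$. □

In the rest of this section $X$ is separable, and $(N_j)_{j\ge1}$ is a base of its topology consisting of open balls. A set $C\subset X^*$ is called *positive on $N_j$* if
$$\inf\{\langle v,h\rangle:v\in C,\ h\in N_j\}>0 .$$
If $\langle e,h\rangle=1$, then there are $\rho>0$ and $j$ such that $h\in N_j$ and $B(e,\rho)$ is positive on $N_j$.

**Theorem 3.1.** *Let $X$ be separable and quasi-reflexive, and let $f:\Omega\to\mathbf R$ be continuous and strictly convex. Then the pairs $(z,p)$ with $p\in\partial f(z)$ and*
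$$\limsup_{t\downarrow0}\frac{f(z+th)-f(z)-t\langle p,h\rangle}{t^2}>0\quad\text{for all }h\in S_X\tag{8}$$
*are norm dense in the graph of $\partial f$. For each such pair, $f'^U_+(z;h,h)>0$ for all $h\in S_X$.*

*Proof.* The last assertion follows from (8), because $f(z+th)-f(z)\le t\langle q,h\rangle$ for $q\in\partial f(z+th)$.

Fix $x_0\in\Omega$ and $p_0\in\partial f(x_0)$, and choose $D$ centered at $x_0$. Let $\mathcal U_1\subset\operatorname{int}D\times X^*$ be any open neighborhood of $(x_0,p_0)$, and put $W^1=(B_{X^*})$. By (J1), $\mathcal U_1$ meets $J(W^1)$.

1\. Suppose that an open set $\mathcal U_j$ and a type $W^j$ with $\mathcal U_j\cap J(W^j)\ne\varnothing$ have been chosen. Call $j$ *successful* if $\mathcal U_j$ meets $J(W^j,C_j)$ for some closed ball $C_j\subset X^*$ which is positive on $N_j$. In that case, fix such a ball and put $V^j=(W^j,C_j)$. Otherwise put $V^j=W^j$.

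Lemma 2.4 with $\varepsilon=1/j$ gives a pair $\omega_j\in\mathcal U_j\cap J(V^j)$, a number $\sigma_j\in(0,1/j)$ and a mapping $P_j$ of type $V^j$. By (J3), choose $W^{j+1}\Subset V^j$ with $\omega_j\in J(W^{j+1})$. Then choose an open neighborhood $\mathcal U_{j+1}$ of $\omega_j$, of diameter less than $1/j$ and with closure in $\mathcal U_j$, such that all $(z,p)\in\mathcal U_{j+1}$ satisfy
$$\mathbf E\,\delta(z,P_j(\sigma_jZ))<2\sigma_j^2,\qquad\|\mathbf EP_j(\sigma_jZ)-p\|<\sigma_j/j.\tag{9}$$

2\. The sequence $(\omega_j)$ converges to a pair $(z,p)\in\bigcap_j\mathcal U_j$, which satisfies (9) for every $j$. For $i\ge j$, property (J2) gives $\omega_i\in J(W^{i+1})\subset J(W^{j+1})$. Hence, by (J3) and (J2),
$$(z,p)\in\mathcal U_j\cap J(W^j)\quad\text{for every }j.\tag{10}$$
In particular, $p\in\partial f(z)$.

3\. Let $h\in S_X$. By Lemma 3.2, there is an $e\in Y(z)$ with $\langle e,h\rangle=1$. Choose $\rho$ and $j$ such that $h\in N_j$ and $B(e,\rho)$ is positive on $N_j$. By (10) and Lemma 3.1, $\mathcal U_j$ meets $J(W^j,\kappa B(e,\rho))$ for some $\kappa>0$. So $j$ was successful.

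Put $c=\inf_{v\in C_j}\langle v,h\rangle>0$. For every $i\ge j$, one component of $V^i$ is contained in $C_j$. Let $t_i=16\sigma_i/c$. For large $i$, Lemma 2.1 and (9) give
$$f(z+t_ih)-f(z)-t_i\langle p,h\rangle\ge\Big(\frac{3c}4-\frac1i\Big)\sigma_it_i-4\sigma_i^2\ge4\sigma_i^2=\frac{c^2}{64}\,t_i^2 .$$
Since $t_i\to0$, this proves (8). □

**Theorem 3.2.** *Let $X$ be separable and quasi-reflexive, and let $f:\Omega\to\mathbf R$ be strictly convex and of class $C^2$. Then all $z$ in a residual subset of $\Omega$ satisfy $f''(z;h,h)>0$ for every $h\in S_X$.*

*Proof.* The sets $\Omega_j=\{x\in\Omega:\inf_{u\in N_j}f''(x;u,u)>0\}$ are open, so the union of their boundaries is meager. Let $z\in\Omega$ lie outside this union, and let $h\in S_X$. Choose $D$ centered at $z$, and choose $e\in Y(z)$, $\rho$ and $j$ as in step 3 above.

By (J1) and Lemma 3.1, there are points $x\in\operatorname{int}D$ arbitrarily close to $z$ such that $(x,p)\in J(B_{X^*},\kappa B(e,\rho))$ for some $p$ and some $\kappa>0$. Fix such a point, with sheets of sizes $s_i$ at points $x_i$ as in Definition 2.1. Let $c>0$ be a lower bound of $\langle v,u\rangle$ for $v\in\kappa B(e,\rho)$ and $u\in N_j$, and put $t_i=16s_i/c$.

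Adding the inequalities of Lemma 2.1 for $t=\pm t_i$, we get, for $u\in N_j$ and large $i$,
$$f(x_i+t_iu)+f(x_i-t_iu)-2f(x_i)\ge c^2t_i^2/16 .$$
As $f$ is of class $C^2$, it follows that $f''(x;u,u)\ge c^2/16$ for $u\in N_j$. Thus $x\in\Omega_j$.

We have shown that $z\in\overline{\Omega_j}$. By the choice of $z$, this means that $z\in\Omega_j$, and so $f''(z;h,h)>0$. □

## 4. Spaces which are not quasi-reflexive

The following lemma is a variant of the structure found by Davis and Johnson [6]; see also [14, Theorem 2.11]. We include a direct proof, which runs the triangular construction of James [10] in infinitely many rows at once.

**Lemma 4.1.** *Let $X$ be separable and not quasi-reflexive. Let $I$ be a countably infinite set, and let $\varepsilon_\alpha>0$ for $\alpha\in I$. Then there are $u_{\alpha,n}\in X$ and $a_{\alpha,n}\in X^*$, where $\alpha\in I$ and $n\ge1$, such that*

(a) $\|u_{\alpha,n}\|\le\varepsilon_\alpha$;

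(b) *for each $\alpha$, $a_{\alpha,n}\to0$ weak\* as $n\to\infty$;*

(c) *$\langle a_{\alpha,n},u_{\beta,m}\rangle$ equals $1$ if $\alpha=\beta$ and $n\le m$, and equals $0$ otherwise.*

*Proof.* Let $(d_n)$ be dense in $X$. Arrange the pairs $(\alpha,n)$ in a sequence in which $(\alpha,n)$ precedes $(\alpha,n+1)$. We also construct auxiliary elements $k_\alpha\in X^{**}$ and $F_\alpha\in X^{***}$, where $F_\alpha$ vanishes on $X$, $F_\alpha(k_\alpha)=1$, and $F_\alpha(k_\beta)=0$ for $\beta\ne\alpha$. The step $(\alpha,n)$ has three parts.

1\. If $n=1$, choose $k_\alpha\in X^{**}\setminus X$ with $\|k_\alpha\|<\varepsilon_\alpha$ which is annihilated by all $a_{\beta,m}$ and $F_\beta$ chosen so far. This is possible because $X$ contains no finite-codimensional subspace of $X^{**}$. Applying the earlier $F_\beta$, we see that $k_\alpha$ and the earlier $k_\beta$ are linearly independent modulo $X$. Hence we can choose $F_\alpha$ vanishing on $X$ and on the earlier $k_\beta$, with $F_\alpha(k_\alpha)=1$.

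2\. By Proposition 1.2, choose $a_{\alpha,n}\in X^*$ of norm at most $\|F_\alpha\|+1$ which agrees with $F_\alpha$ on $d_1,\dots,d_n$ and on all $k_\beta$ and $u_{\beta,m}$ chosen so far.

3\. By Proposition 1.2, choose $u_{\alpha,n}\in X$ of norm at most $\varepsilon_\alpha$ which agrees with $k_\alpha$ on all $a_{\beta,m}$ chosen so far.

Property (a) is clear. Property (b) holds because $(a_{\alpha,n})_n$ is bounded and $a_{\alpha,n}$ vanishes on $d_1,\dots,d_n$.

By parts 1 and 2, $\langle k_\beta,a_{\alpha,n}\rangle$ is $1$ for $\alpha=\beta$ and $0$ otherwise. By part 3, $\langle a_{\alpha,n},u_{\beta,m}\rangle$ has this same value if $(\alpha,n)$ does not come after $(\beta,m)$. If it does come after, the value is $0$ by part 2. This proves (c). □

**Theorem 4.1.** *Let $X$ be separable and not quasi-reflexive. Then there is a strictly convex $C^\infty$ function $f:X\to\mathbf R$, with bounded derivatives of every positive order, such that the subspace $\{h:f''(z;h,h)=0\}$ is infinite-dimensional for every $z\in X$.*

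*Proof.* Let $\mathbf N=\{1,2,\dots\}$. Apply Lemma 4.1 with $I=\{0\}\cup\mathbf N^2$, $\varepsilon_0=1$ and $\varepsilon_{(i,j)}=2^{-i-j-1}$. Let $(e_i)_{i\in\mathbf N}\subset B_{X^*}$ separate the points of $X$. For $i\in\mathbf N$ and $1\le j\le n$, define
$$b_{i,j,n}=\begin{cases}a_{i,j+1,n}-a_{i,j,n}&\text{if }j<n,\\ e_i-a_{i,n,n}&\text{if }j=n.\end{cases}$$
For fixed $i$ and $j$, we have $b_{i,j,n}\to0$ weak\* as $n\to\infty$. Moreover,
$$e_i=a_{i,k,n}+\sum_{j=k}^nb_{i,j,n},\qquad k\le n.\tag{11}$$

Let $\varphi$ be the function on $\mathbf R$ which vanishes on $[-1,1]$, is of class $C^\infty$, and satisfies $\varphi''(t)=\exp(-t^2-1/(t^2-1))$ for $|t|>1$. It is convex, and its derivatives of positive order are bounded. Enumerate the functionals $2^jb_{i,j,n}$ as $(\ell_r)_{r\in\mathbf N}$, and put
$$f(x)=\sum_{r=1}^\infty c_r\,\varphi(\langle\ell_r,x\rangle),\qquad c_r=2^{-r}(1+\|\ell_r\|)^{-r}.$$
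All terms vanish at $0$, and the series of derivatives of each positive order converges uniformly on $X$. Hence $f$ is convex and has the asserted smoothness, and
$$f''(z;h,h)=\sum_rc_r\,\varphi''(\langle\ell_r,z\rangle)\langle\ell_r,h\rangle^2.\tag{12}$$

1\. We show that $f$ is strictly convex. Suppose that $f$ is affine on $[x,x+v]$. Then every summand is affine there. Each nondegenerate interval on which $\varphi$ is affine lies in $[-1,1]$, so $|\langle\ell_r,v\rangle|\le2$ for all $r$. Thus $|\langle b_{i,j,n},v\rangle|\le2^{1-j}$, and (11) gives
$$|\langle e_i,v\rangle|\le|\langle a_{i,k,n},v\rangle|+2^{2-k}.$$
Letting first $n\to\infty$ and then $k\to\infty$, we obtain $\langle e_i,v\rangle=0$ for every $i$. Hence $v=0$.

2\. Fix $z\in X$. For each $i$, choose positive integers $m_{i,1}<m_{i,2}<\cdots$ such that
$$|\langle b_{i,j,n},z\rangle|<2^{-j}\quad\text{for }n>m_{i,j}.\tag{13}$$
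Define a linear operator $T:X\to X$ by
$$Th=\sum_{i,j\in\mathbf N}\langle e_i,h\rangle\,u_{i,j,m_{i,j}} .$$
By (a), $\|T\|\le1/2$, so $\mathrm{Id}-T$ is invertible. By (c), the subspace $M=\operatorname{span}\{u_{0,n}:n\in\mathbf N\}$ is infinite-dimensional and is annihilated by every $a_{i,j,n}$.

Let $h\in(\mathrm{Id}-T)^{-1}M$. Then, again by (c),
$$\langle a_{i,j,n},h\rangle=\langle a_{i,j,n},Th\rangle=\langle e_i,h\rangle\quad\text{for }n\le m_{i,j}.$$
Since $m_{i,j}<m_{i,j+1}$, it follows that
$$\langle b_{i,j,n},h\rangle=0\quad\text{for }j\le n\le m_{i,j}.\tag{14}$$
By (13) and (14), every term in (12) vanishes. Thus $f''(z;h,h)=0$ on the infinite-dimensional subspace $(\mathrm{Id}-T)^{-1}M$. □

*Proof of Theorem 1.2.* Condition (i) implies (ii) by Theorem 3.1 and (iii) by Theorem 3.2. Each of (ii) and (iii) implies (iv). Finally, (iv) implies (i) by Theorem 4.1. □

## 5. Discussion of Theorem 1.2

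**5.1. Conditions (ii) and (iii).** Several natural strengthenings fail in dimension one or two.

The density in (ii) and (iii) need not hold along every line, as it does in Theorem 1.1. Indeed, the Hessian of $x_1^4+x_2^4$ is singular on both coordinate axes.

The derivative $f'^U_+$ in (ii) cannot be replaced by $f'^l_+$. Pastor [15, Examples 5.2 and 5.3] constructed a strictly convex function on $(0,1)$ with $f'^l_+(\cdot\,;1,1)\equiv0$.

In (iii), twice differentiability is not enough. Pompeiu [17] constructed a strictly increasing differentiable function on an interval whose derivative vanishes on a dense set. The zero set of a derivative is a $G_\delta$ set. So a primitive of this function is strictly convex, and its second derivative is positive only on a meager set.

We do not know whether $\limsup$ can be replaced by $\liminf$ in (8).

**5.2. Separability.** Separability cannot be dropped, even for Hilbert spaces. The next construction is modeled on Day's norm [8].

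**Proposition 5.1.** *Let $X$ be a nonseparable weakly compactly generated Banach space. Then there is a continuous strictly convex $f:X\to\mathbf R$ such that for every $z\in X$ some $h\in S_X$ satisfies $f'^U(z;h,h)=0$.*

*Proof.* By the theorem of Amir and Lindenstrauss [1], there is a bounded linear injection $T:X\to c_0(\Gamma)$ for some set $\Gamma$. For $y\in c_0(\Gamma)$, put
$$F_n(y)=\sup\Big\{\sum_{\alpha\in A}y_\alpha^4:\ A\subset\Gamma,\ \operatorname{card}A\le n\Big\},\qquad F=\sum_{n\ge1}2^{-n}F_n .$$
The function $F$ is convex and $0\le F(y)\le2\|y\|^4$, so $F$ is continuous.

Suppose that $F$ is affine on a segment along which some coordinate $\beta$ is not constant. Then each $F_n$ is affine there. Choose an interior point $y$ of the segment with $y_\beta\ne0$, and put $A=\{\alpha:|y_\alpha|\ge|y_\beta|\}$ and $n=\operatorname{card}A$. On the segment, the strictly convex function $w\mapsto\sum_{\alpha\in A}w_\alpha^4$ lies below the affine function $F_n$ and equals it at $y$. This is impossible. Hence $F$ and $f=F\circ T$ are strictly convex.

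No countable subset of $X^*$ separates the points of $X$. Otherwise a generating weakly compact set would be weakly metrizable, and $X$ would be separable. Given $z\in X$, we can therefore find $h\in S_X$ such that $Th$ vanishes on the countable support of $Tz$. Then
$$0\le f(z+th)-f(z)\le t^4f(h),\qquad t\in\mathbf R .$$
Consequently $\langle p,h\rangle=0$ for $p\in\partial f(z)$. For $q\in\partial f(z+th)$, we get
$$0\le t\langle q,h\rangle\le f(z+2th)-f(z+th)\le16t^4f(h).$$
Thus $f'^U(z;h,h)=0$. □

**Corollary 5.1.** *A weakly compactly generated Banach space satisfies condition* (ii) *of Theorem 1.2 if and only if it is separable and quasi-reflexive.*

We have not settled the question for spaces which are not weakly compactly generated.
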